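# The mean width as a Lyapunov function for saddle-point dynamics: conditions for finite length and robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the projected saddle-point dynamics of a continuously differentiable convex-concave function in finite dimension, assuming that a saddle point exists. We ask when convergence survives errors that are small relative to the motion of the state, such as those caused by sampling, delays, and rounding. We show that it does if and only if trajectories are uniformly far from being closed, and if and only if some Lipschitz Lyapunov function decreases at least as fast as the state moves. This equivalence holds for all continuous monotone dynamics with an equilibrium, and the Lyapunov function is a multiple of the mean width of the forward orbit. Next, we prove that strong convexity in the primal variable alone forces every trajectory to have finite length. The bound needs no Lipschitz constant, rank condition, constraint qualification, or error bound. If, in addition, the term coupling the variables has a Lipschitz gradient, we obtain a finite $L^1$ gain from disturbances to the optimality residual. Our bound on the gain depends only on the dimensions (exponentially) and on the ratio of the Lipschitz constant to the modulus of convexity (linearly). For twice continuously differentiable functions, the gain is finite on bounded sets as soon as the primal Hessian is positive definite at every saddle point.

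## I. Introduction

A saddle-point dynamics that controls a network is never executed exactly. Agents sample their neighbors, receive old values, and round what they transmit. Cherukuri, Mallada, Low, and Cortés [1] asked how much convexity is needed for convergence, and how much for robustness. They showed that local strong convexity at a saddle point gives global convergence. For equality constraints and a cost whose Hessian is globally bounded above and below, they also proved input-to-state stability (ISS) and designed a self-triggered implementation. They left open the robustness of the dynamics under inequality constraints and under unbounded Hessians.

The gain in [1] depends on the smallest nonzero singular value of the constraint matrix. Some such dependence is unavoidable when the output is the distance to the saddle points, because nearly redundant constraints make the multipliers arbitrarily sensitive. This paper shows that the dependence disappears when one measures the *length* of the trajectory, that is, the integral of the optimality residual. Length is also the quantity that governs implementations, since their errors are proportional to the motion of the state.

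*Literature review.* Convergence of saddle-point dynamics was first studied by direct estimates [2], and later through invariance principles [1], [3] and monotone operators [4]. Quantitative results generally assume some nondegeneracy of the dual problem. Examples are full row rank [5], linear independence of the active constraints [6], polyhedral and related structure or range conditions [7], and strong concavity in the dual variable [8]. The ISS analysis of quadratic games in [9] also uses full row rank. None of these conditions is assumed here.

For gradient systems, finite length is often derived from the Kurdyka–Łojasiewicz inequality, which can fail for smooth convex functions [10]. Manselli and Pucci [11] instead bounded the length of steepest descent curves using mean width. Their method was developed into the theory of self-contracted curves [12], see also [13]. It requires the distance to every future point of the curve to be nonincreasing, which already fails for the damped spirals of quadratic saddle functions.

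We borrow the mean width from [11], [12]. From Brayton and Moser [17] we borrow the idea of combining the saddle function with the squared speed. Lyapunov functions that dominate arc length appear as sufficient conditions in [14], and forward orbits serve as set-valued Lyapunov functions in [15]. The link between Lipschitz Lyapunov functions and chains with a small total error is studied in [16].

*Statement of contributions.* Throughout, the dimension is finite, the saddle function is continuously differentiable, and a saddle point exists.

Our first contribution, Theorem IV.2, is a necessary and sufficient condition for robustness that involves only unperturbed trajectories. It states that the following properties of monotone dynamics are equivalent: absence of nearly closed trajectories, existence of a Lipschitz Lyapunov function that dominates arc length, finite $L^1$ gain, and convergence under small relative errors.

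Our second contribution, Theorem V.3, shows that strong convexity in one variable implies finite length. In particular, for every smooth strongly convex program with a KKT point, the constraint violation and the cost error are integrable over all time.

Our third contribution, Theorem V.6, constructs the Lyapunov function with explicit constants when the coupling term also has a Lipschitz gradient. For twice continuously differentiable functions, Theorem V.8 obtains it on bounded sets from strong convexity near the saddle points alone. Corollary V.9 shows that local strong convexity is the exact requirement on a cost function if robustness is to hold for all smooth convex constraints.

Section VI applies these results to persistent disturbances and to asynchronous implementations. To our knowledge, neither the equivalence nor the finite-length theorem has appeared before.

## II. Preliminaries

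### A. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|w\|_{\mathcal S}$ for the distance from $w$ to a set $\mathcal S$. Let $\mathcal D\subset\mathbb R^d$ be closed and convex. For $w\in\mathcal D$, the projection of $q$ onto the tangent cone of $\mathcal D$ at $w$ is $\Pi_{\mathcal D}(w,q)$. It is $1$-Lipschitz in $q$, and for all $w'\in\mathcal D$,
$$
\langle q,\Pi_{\mathcal D}(w,q)\rangle=\|\Pi_{\mathcal D}(w,q)\|^2,\qquad 
\langle \Pi_{\mathcal D}(w,q),w'-w\rangle\ge\langle q,w'-w\rangle. \tag{1}
$$
If $\mathcal D$ is a product, (1) holds in each factor.

### B. Projected monotone dynamics

Let $X:\mathcal D\to\mathbb R^d$ be continuous, with $-X$ monotone, that is, $\langle X(w)-X(w'),w-w'\rangle\le0$ on $\mathcal D$. Consider
$$
\dot w=X_{\rm p}(w):=\Pi_{\mathcal D}(w,X(w)). \tag{2}
$$
We call $v(w)=\|X_{\rm p}(w)\|$ the *residual*. The sum of $-X$ and the normal cone map of $\mathcal D$ is maximal monotone [18, Theorem 3]. Its zero set $\mathcal S=\{w\mid v(w)=0\}$ is therefore closed and convex, and [19, Theorem 3.1] gives the following.

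**Proposition II.1** *(Properties of the flow):* For every $w\in\mathcal D$, (2) has a unique Lipschitz solution $t\mapsto\varphi_t(w)\in\mathcal D$ on $[0,\infty)$ that starts at $w$. Its right derivative equals $X_{\rm p}(\varphi_t(w))$ at every $t$, and $t\mapsto v(\varphi_t(w))$ is nonincreasing. The maps $\varphi_t$ are $1$-Lipschitz and form a semigroup.

Along a trajectory we write $w_t=\varphi_t(w_0)$ and $v_t=v(w_t)$, and $\dot w_t$ denotes the right derivative. We assume $\mathcal S\neq\emptyset$, fix $w_*\in\mathcal S$, and set
$$
\mathcal B_R=\{w\in\mathcal D\mid \|w-w_*\|\le R\},\qquad 0<R\le\infty .
$$
These sets are convex and invariant, so all trajectories are bounded. If $w\in\mathcal B_R$, then the point of $\mathcal S$ nearest to $w$ also lies in $\mathcal B_R$.

A *perturbed trajectory* is any locally absolutely continuous curve $w:[0,\infty)\to\mathcal D$. Its *disturbance* $u$ is defined by
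$$
\dot w=X_{\rm p}(w)+u. \tag{3}
$$
This covers disturbances added before the projection, since projecting does not increase their norm. By (1), $-X_{\rm p}$ is monotone. Hence the distance between a perturbed and an unperturbed trajectory grows at rate at most $\|u\|$:
$$
\|w(t+s)-\varphi_s(w(t))\|\le\int_t^{t+s}\|u\|. \tag{4}
$$

### C. Mean width

For a nonempty bounded set $E\subset\mathbb R^k$, let
$$
\omega(E)=\mathbb E\,\sup_{p\in E}\langle\theta,p\rangle ,
$$
where $\theta$ is uniformly distributed in the unit ball. This is a multiple of the mean width of $E$. It is nonnegative, zero on singletons, invariant under translations, nondecreasing under inclusion, and $1$-Lipschitz for the Hausdorff distance. Lemma A.1 in the appendix estimates how much $\omega$ grows when a point is added to $E$. It involves the constant
$$
c_k=3(k+1)4^k .
$$

## III. Problem statement

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be closed and convex. Set $\mathcal D=\mathcal X\times\mathcal Y$, $d=n+m$, and $w=(x,\lambda)$. Let $F$ be continuously differentiable near $\mathcal D$, convex-concave on $\mathcal D$, and have a saddle point. The *projected saddle-point dynamics* is (2) with
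$$
X(w)=(-\nabla_xF(w),\ \nabla_\lambda F(w)). \tag{5}
$$
Its equilibria $\mathcal S$ are the saddle points of $F$. If $F$ is $\mu$-strongly convex in $x$, where $\mu=0$ is allowed, the first-order convexity and concavity conditions give
$$
\langle X(w),w-w'\rangle\le F(x',\lambda)-F(x,\lambda')-\tfrac\mu2\|x-x'\|^2. \tag{6}
$$
Exchanging $w$ and $w'$ and adding yields $\langle X(w)-X(w'),w-w'\rangle\le-\mu\|x-x'\|^2$. In particular, Section II-B applies.

The setting of [1] is $\mathcal X=\mathbb R^n$ and $\mathcal Y=\mathbb R^p_{\ge0}\times\mathbb R^{m-p}$. We call it the *orthant case*.

**Remark III.1** *(Convex programs):* The problem $\min\{f(x)\mid g(x)\le0,\ Ax=b\}$, with $f$ and $g$ convex and continuously differentiable, leads to the orthant case with $\lambda=(y,z)$ and
$$
F(x,y,z)=f(x)+y^\top g(x)+z^\top(Ax-b). \tag{7}
$$
Here $v(w)$ bounds $\|\nabla_xF(w)\|$, $\|\max\{g(x),0\}\|$, and $\|Ax-b\|$. The length $\int_0^\infty v_t\,dt$ of a trajectory therefore bounds its accumulated constraint violation. •

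A perturbed trajectory has *relative error at most $\epsilon$* if
$$
\int_0^t\|u\|\le\epsilon\int_0^t\|\dot w\|\qquad\text{for all }t\ge0. \tag{8}
$$
Sampling, delays, and rounding all produce errors of this form, see Section VI. Our objective is to determine when convergence persists under (8) for some $\epsilon>0$.

We call $V:\mathcal B_R\to\mathbb R_{\ge0}$ an *arc-length Lyapunov function with constant $\Gamma$* if it is $\Gamma$-Lipschitz, vanishes on $\mathcal S\cap\mathcal B_R$, and satisfies
$$
V(\varphi_t(w))+\|\varphi_t(w)-w\|\le V(w)\qquad\text{for all }w\in\mathcal B_R,\ t\ge0. \tag{9}
$$
Summing (9) over partitions shows that the trajectory from $w$ has length at most $V(w)$. It therefore converges, necessarily to an equilibrium, and
$$
\|w\|_{\mathcal S}\le V(w)\le\Gamma\|w\|_{\mathcal S}. \tag{10}
$$

## IV. Absence of nearly closed trajectories implies robustness

This section uses only the assumptions of Section II-B, so it also covers monotone games and variational inequalities. We consider the following condition, with $K\ge1$:
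$$
\|w_s-w_0\|\le K\|w_t-w_0\|\qquad\text{for all }0\le s\le t. \tag{11}
$$
It says that the trajectory never returns close to its starting point, relative to how far it has been. For general curves this does not bound the length, as the von Koch curve shows. For monotone dynamics it has the following consequence.

**Proposition IV.1** *(The forward orbit lies in a pointed cone):* Let a trajectory of (2) satisfy (11), and let $\kappa=(1+2K)^{-(d+1)}$. Then there is a unit vector $e$ such that
$$
\langle e,w_t-w_0\rangle\ge\kappa\|w_t-w_0\|\qquad\text{for all }t\ge0 .
$$

*Proof:* Let $a(t)=w_t-w_0$. We may assume $a\not\equiv0$. For $t\in\mathbb R$, define $\psi(t)=\|a(|t|)\|^2$ and the odd function $\Psi(t)=\int_0^t\psi$. The flow is $1$-Lipschitz, so $\|a(t)-a(\sigma)\|^2\le\psi(t-\sigma)$. Equivalently,
$$
2\langle a(t),a(\sigma)\rangle\ge\psi(t)+\psi(\sigma)-\psi(t-\sigma).
$$
Integrating over $\sigma\in[0,t']$ gives
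$$
2\Big\langle a(t),\int_0^{t'}a\Big\rangle\ge t'\psi(t)+\big[\Psi(t')-\Psi(t)+\Psi(t-t')\big].
$$
The bracket is antisymmetric in $(t,t')$.

Take times $t_1,\dots,t_k$ with $a(t_i)\ne0$, and weights $q_i>0$. Put $e_i=a(t_i)/\|a(t_i)\|$ and $p_i=q_i/\|a(t_i)\|$. Apply the last inequality to $(t_i,t_j)$, multiply by $p_ip_j$, and sum over $i,j$. The brackets cancel. With $I=\sum_jp_j\int_0^{t_j}a$, we get
$$
2\Big\langle\sum_iq_ie_i,\ I\Big\rangle\ge\sum_{i,j}p_ip_jt_j\psi(t_i)\ge\sum_jq_j^2t_j\ge(\min_iq_i)\sum_jq_jt_j .
$$
By (11), $\|I\|\le K\sum_jq_jt_j$. Hence
$$
\min_{i\le k}q_i\le2K\Big\|\sum_{i\le k}q_ie_i\Big\|. \tag{12}
$$

Now let $C$ be the convex hull of all the directions $a(t)/\|a(t)\|$. By Carathéodory's theorem, any point of $C$ can be written as $\sum_{i=1}^Nq_ie_i$ with $N\le d+1$, $q_1\ge\dots\ge q_N>0$, and $\sum_iq_i=1$. Let $\delta$ be its norm, and let $r_k=\sum_{i\ge k}q_i$. Applied to the first $k$ terms, (12) gives $q_k\le2K(\delta+r_{k+1})$, and so
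$$
\delta+r_k\le(1+2K)(\delta+r_{k+1}).
$$
Since $r_1=1$ and $r_{N+1}=0$, we obtain $\delta\ge(1+2K)^{-N}\ge\kappa$. The point of least norm in the closure of $C$ thus has norm at least $\kappa$, and its direction is the required $e$. ∎

**Theorem IV.2** *(Characterization of robust convergence):* Under the assumptions of Section II-B, the following are equivalent for each $R\in(0,\infty]$.

(i) There is $K\ge1$ such that every trajectory starting in $\mathcal B_R$ satisfies (11).

(ii) There is an arc-length Lyapunov function on $\mathcal B_R$.

(iii) There is $\Gamma$ such that every perturbed trajectory satisfies
$$
\int_0^tv(w(s))\,ds\le\Gamma\Big(\|w(0)\|_{\mathcal S}+\int_0^t\|u\|\Big) \tag{13}
$$
whenever $w([0,t])\subset\mathcal B_R$.

(iv) There is $\epsilon>0$ such that every perturbed trajectory in $\mathcal B_R$ with relative error at most $\epsilon$ converges to a point of $\mathcal S$.

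Under (i), one can take
$$
V(w)=\Gamma\,\omega(\{\varphi_t(w)\mid t\ge0\}),\qquad \Gamma=3(d+1)2^dK(1+2K)^{(d+1)^2}.
$$
If (ii) holds with constant $\Gamma$, then (iii) holds with the same $\Gamma$, and (iv) holds with $\epsilon=1/(2\Gamma+2)$.

*Proof:* (i) ⇒ (ii). The flow is $1$-Lipschitz, so the forward orbits of $w$ and $w'$ are within Hausdorff distance $\|w-w'\|$. Hence the stated $V$ is $\Gamma$-Lipschitz. It is nonnegative and vanishes on $\mathcal S$.

Fix $w_0\in\mathcal B_R$ and $s>0$, and let $E=\{w_t-w_0\mid t\ge s\}$. Take $e$ and $\kappa$ from Proposition IV.1. Together with (11), that result gives
$$
\langle e,p\rangle\ge\kappa\|p\|\ge\frac\kappa K\|w_s-w_0\|\qquad\text{for all }p\in E.
$$
Every vector in the ball of center $e/2$ and radius $\kappa/2$ has norm at most one and nonnegative inner product with all of $E$. Lemma A.1(a) therefore yields
$$
\omega(E\cup\{0\})-\omega(E)\ge\frac{(\kappa/2)^d}{3(d+1)}\cdot\frac\kappa K\|w_s-w_0\|=\frac{\|w_s-w_0\|}{\Gamma}.
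$$
Since $V(w_0)\ge\Gamma\omega(E\cup\{0\})$ and $V(w_s)=\Gamma\omega(E)$, this proves (9).

(ii) ⇒ (iii). By (4) and (9),
$$
V(w(t+s))-V(w(t))\le-\|\varphi_s(w(t))-w(t)\|+\Gamma\int_t^{t+s}\|u\|.
$$
The function $t\mapsto V(w(t))$ is absolutely continuous. Dividing by $s$ and letting $s\downarrow0$ gives, for almost every $t$,
$$
\frac d{dt}V(w(t))\le-v(w(t))+\Gamma\|u(t)\|. \tag{14}
$$
Integration and (10) give (13).

(iii) ⇒ (iv). Let $\epsilon=1/(2\Gamma+2)$ and $\ell(t)=\int_0^t\|\dot w\|$. From (3), (13), and (8), we have $\ell(t)\le\Gamma\|w(0)\|_{\mathcal S}+(\Gamma+1)\epsilon\,\ell(t)$. Therefore
$$
\ell(t)\le2\Gamma\|w(0)\|_{\mathcal S},\qquad\int_0^t\|u\|\le\|w(0)\|_{\mathcal S}. \tag{15}
$$
Thus $w(t)$ has a limit $w_\infty$ and $u$ is integrable. Letting $t\to\infty$ in (4) gives $\varphi_s(w_\infty)=w_\infty$ for every $s$, so $w_\infty\in\mathcal S$.

(iv) ⇒ (i). Suppose (i) fails for $K=\max\{1,1/\epsilon\}$. Then some trajectory in $\mathcal B_R$ has $\|w_t-w_0\|<\epsilon\|w_s-w_0\|$ for some $s\le t$. Follow it up to time $t$, and then return to $w_0$ along the straight segment in time $\delta$. The return contributes at most $\|w_t-w_0\|+\delta\max\|X\|$ to $\int\|u\|$, where the maximum is over the segment. For small $\delta$, this is less than $\epsilon\|w_s-w_0\|$.

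Repeat this loop periodically. Each period begins with an undisturbed arc of length at least $\|w_s-w_0\|$, so (8) holds at all times. The resulting curve stays in $\mathcal B_R$ and does not converge, contradicting (iv). ∎

**Example IV.3** *(Strict convexity is not enough):* Let $F=x^4/4+\lambda x$ on $\mathbb R^2$. All trajectories converge to the origin by the invariance principle. However, $\frac d{dt}\|w_t\|^2=-2x_t^4\ge-2\|w_t\|^4$, so $\|w_t\|^2\ge(2t+\|w_0\|^{-2})^{-1}$. Also $v(w)\ge\|w\|/2$ near the origin. Every nonconstant trajectory thus has infinite length. By Theorem IV.2, arbitrarily small relative errors can destroy convergence. •

## V. Finite length and Lyapunov function under strong convexity

We now return to the saddle-point dynamics. The first two results concern a trajectory that satisfies the following hypothesis for some $\mu>0$.

**(H)** The trajectory stays in a product $\mathcal X'\times\mathcal Y'\subset\mathcal D$ of convex sets on which $F$ is $\mu$-strongly convex in $x$.

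By (1), every trajectory satisfies, for almost every $t$,
$$
\frac d{dt}F(w_t)=\|\dot\lambda_t\|^2-\|\dot x_t\|^2=v_t^2-2\|\dot x_t\|^2. \tag{16}
$$

### A. Finite length

The next lemma shows that the multiplier moves toward all its future positions, up to an error that is quadratic in the current speed.

**Lemma V.1** *(Two-time inequality):* Under (H), for all $0\le s\le t$,
$$
\langle\dot\lambda_s,\lambda_t-\lambda_s\rangle\ge\int_s^tv_r^2\,dr-\frac{v_s^2}\mu. \tag{17}
$$

*Proof:* For $\delta>0$, (1) and (6) give $\frac d{dr}\|w_{r+\delta}-w_r\|^2\le-2\mu\|x_{r+\delta}-x_r\|^2$. Integrate over $[s,t]$, divide by $\delta^2$, and let $\delta\downarrow0$. By dominated convergence, $2\mu\int_s^t\|\dot x_r\|^2dr\le v_s^2-v_t^2$. With (16), this yields
$$
F(w_t)-F(w_s)\ge\int_s^tv_r^2\,dr-\frac{v_s^2-v_t^2}{\mu}.
$$
Concavity in $\lambda$ and (1) give
$$
\langle\dot\lambda_s,\lambda_t-\lambda_s\rangle\ge F(x_s,\lambda_t)-F(w_s).
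$$
Strong convexity in $x$ and (1) give
$$
F(x_s,\lambda_t)-F(w_t)\ge-\langle\dot x_t,x_s-x_t\rangle+\frac\mu2\|x_s-x_t\|^2\ge-\frac{v_t^2}{2\mu}.
$$
Adding the three inequalities and discarding $v_t^2/(2\mu)\ge0$ proves (17). ∎

Define
$$
T=16/\mu,\qquad W(w_0)=\omega(\{\lambda_t\mid t\ge0\}),
$$
with the mean width taken in $\mathbb R^m$. The function $W$ is nonnegative, $1$-Lipschitz, nonincreasing along trajectories, and zero on $\mathcal S$.

**Proposition V.2** *(Either the speed or the width drops):* Under (H), if $v_T\ge v_0/2$, then
$$
Tv_0\le6c_m\big(W(w_0)-W(w_T)\big). \tag{18}
$$

*Proof:* We may assume $v_0>0$. Let $\rho=v_0/\mu$, $\beta(t)=\lambda_t-\lambda_0$, and $e=\dot\lambda_0/v_0$, so that $\|e\|\le1$. For $t\ge T$, (17) gives
$$
\langle e,\beta(t)\rangle\ge\frac{Tv_0}4-\rho=3\rho .
$$
In particular, $\|\beta(t)\|\ge3\rho$.

Now let $T\le s\le t$. Using (17) first for the pairs $(r,t)$ and then for $(0,s)$, we obtain
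$$
\begin{aligned}
\tfrac12\|\beta(s)\|^2-\langle\beta(s),\beta(t)\rangle
&=\tfrac12\|\lambda_t-\lambda_s\|^2-\tfrac12\|\lambda_t-\lambda_0\|^2\\
&=-\int_0^s\langle\dot\lambda_r,\lambda_t-\lambda_r\rangle\,dr\\
&\le\frac1\mu\int_0^sv_r^2\,dr\le\rho\|\beta(s)\|+\rho^2\le\tfrac49\|\beta(s)\|^2 .
\end{aligned}
$$
Hence any two vectors in $E=\{\beta(t)\mid t\ge T\}$ have nonnegative inner product. By Lemma A.1(b), $W(w_0)-W(w_T)\ge3\rho/c_m$. Since $Tv_0=16\rho$, (18) follows. ∎

**Theorem V.3** *(Finite length):* If $F$ is $\mu$-strongly convex in $x$ on $\mathcal D$ with $\mu>0$, then every trajectory satisfies
$$
\int_0^\infty\|\dot w_t\|\,dt\le6c_m\|w_0\|_{\mathcal S}+\frac{32}{\mu}\,v(w_0).
$$

*Proof:* Let $U=6c_mW+2Tv$. Both summands are nonincreasing along trajectories. If $v_T\ge v_0/2$, then (18) applies. Otherwise $v_0\le2(v_0-v_T)$. In both cases,
$$
U(w_0)-U(w_T)\ge Tv_0. \tag{19}
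$$
The speed is nonincreasing, so applying (19) at each $w_{kT}$ bounds the length by $\sum_{k\ge0}Tv_{kT}\le U(w_0)$. Finally, $W(w_0)\le\|w_0\|_{\mathcal S}$. ∎

**Corollary V.4** *(Integrable violation and cost error):* Let $F$ be the Lagrangian (7), with $f$ strongly convex, and suppose a saddle point exists. Along every trajectory, each of
$$
\|\max\{g(x_t),0\}\|,\qquad\|Ax_t-b\|,\qquad|f(x_t)-f(x_*)|
$$
is integrable on $[0,\infty)$ and is $o(1/t)$.

*Proof:* The function $v_t$ is nonincreasing and integrable, hence $o(1/t)$. It bounds the first two quantities. For the third, note that $f(x_t)=F(w_t)-\langle\lambda_t,\dot\lambda_t\rangle$ and $f(x_*)=F(w_*)$. Moreover,
$$
\begin{aligned}
F(w_t)-F(w_*)&\le F(w_t)-F(x_*,\lambda_t)\le\langle\dot x_t,x_*-x_t\rangle,\\
F(w_*)-F(w_t)&\le F(x_t,\lambda_*)-F(w_t)\le\langle\dot\lambda_t,\lambda_*-\lambda_t\rangle .
\end{aligned}
$$
The trajectory is bounded, so the cost error is at most a constant times $v_t$. ∎

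### B. Construction of the Lyapunov function

Because of the projection, the function $U$ above is in general discontinuous. To replace it with a Lipschitz function we need an estimate over short times. We say that $F$ has *coupling constant $L$ on $\mathcal B_R$* if
$$
F(x,\lambda)=f_1(x)+G(x,\lambda)-f_2(\lambda),
$$
where $f_1,f_2$ are convex and continuously differentiable and $\nabla G$ is $L$-Lipschitz on $\mathcal B_R$. No upper bound is imposed on the curvature of $f_1$ or $f_2$.

**Lemma V.5** *(Short-time estimates):* Let $F$ have coupling constant $L>0$ on $\mathcal B_R$, and let $h=1/L$. Every trajectory in $\mathcal B_R$ satisfies, for $0\le s\le t\le h$,
$$
2\langle w_s-w_0,w_t-w_0\rangle\ge\|w_s-w_0\|^2,\qquad hv_h\le\sqrt2\,\|w_h-w_0\|. \tag{20}
$$

*Proof:* Let $X_G=(-\nabla_xG,\nabla_\lambda G)$. For fixed $s$, the function $\Phi(w)=f_1(x)+f_2(\lambda)-\langle X_G(w_s),w\rangle$ is convex, and $-\nabla\Phi(w)=X(w)-X_G(w)+X_G(w_s)$. By (1), convexity, and the Cauchy–Schwarz inequality,
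$$
\begin{aligned}
\langle\dot w_s,w_t-w_s\rangle&\ge\Phi(w_s)-\Phi(w_t)
=\int_s^t\big(v_r^2-\langle X_G(w_r)-X_G(w_s),\dot w_r\rangle\big)\,dr\\
&\ge\int_s^tv_r^2\,dr-\frac L2\Big(\int_s^tv_r\,dr\Big)^2\ge\frac12\int_s^tv_r^2\,dr .
\end{aligned}
$$
The left side equals $-\frac d{ds}\frac12\|w_t-w_s\|^2$. Hence $\|w_t-w_s\|\le\|w_t-w_0\|$, which is the first claim. Taking $t=h$ and integrating over $s\in[0,h]$ gives $\frac12\|w_h-w_0\|^2\ge h^2v_h^2/4$, which is the second. ∎

**Theorem V.6** *(Lyapunov function with explicit constants):* Let $F$ be $\mu$-strongly convex in $x$ on $\mathcal D$ with $\mu>0$, and let $0<R\le\infty$. There is an arc-length Lyapunov function on $\mathcal B_R$ in each of the following cases.

(a) If $F$ has coupling constant $L\ge\mu$ on $\mathcal B_R$, one can take
$$
\Gamma=2c_{n+m}\Big(7c_m+170\frac L\mu\Big).
$$

(b) In the orthant case, if $\nabla F$ is $L$-Lipschitz on $\mathcal B_R$, one can take
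$$
\Gamma=6c_m+2(1+\sqrt p)\Big(1+16\frac L\mu\Big).
$$

*Proof:* We use the following identity. If $\bar Q(w)=\int_0^\tau Q(\varphi_s(w))\,ds$, then
$$
\bar Q(w_0)-\bar Q(w_t)=\int_0^t\big(Q(w_s)-Q(w_{s+\tau})\big)\,ds. \tag{21}
$$
All functions defined below are nonnegative and vanish on $\mathcal S$.

We start with (b). Let
$$
V(w)=\frac1T\int_0^TU(\varphi_s(w))\,ds=\frac{6c_m}T\int_0^TW(\varphi_s(w))\,ds+2\int_0^Tv(\varphi_s(w))\,ds .
$$
By (19) and (21), $V(w_0)-V(w_t)\ge\int_0^tv_s\,ds$, which implies (9). The first summand is $6c_m$-Lipschitz, and Lemma A.2 bounds the Lipschitz constant of the second.

The proof of (a) has two steps.

*Step 1: the speed after a delay $h$.* Let $h=1/L$ and $r(w)=\|\varphi_h(w)-w\|/h$. This function is $2L$-Lipschitz and nonincreasing along trajectories. By (20) and the monotonicity of the speed,
$$
v(\varphi_h(w))/\sqrt2\le r(w)\le v(w). \tag{22}
$$
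Let $Q=6c_mW+5Tr$. We claim that $Q(w_0)-Q(w_{T+h})\ge Tv_h$. If $v_{T+h}\ge v_h/2$, this follows from Proposition V.2 applied at $w_h$. Otherwise, (22) gives
$$
r(w_0)-r(w_{T+h})\ge\frac{v_h}{\sqrt2}-\frac{v_h}2\ge\frac{v_h}5,
$$
and the claim follows again. By (21), the function $V_1(w)=\frac1T\int_0^{T+h}Q(\varphi_s(w))\,ds$ satisfies
$$
V_1(w_0)-V_1(w_t)\ge\int_h^{h+t}v_s\,ds. \tag{23}
$$
Since $h\le T/16$, its Lipschitz constant is at most $\frac{17}{16}(6c_m+160L/\mu)$.

*Step 2: removing the delay.* Let $V_2(w)=\omega(\{\varphi_t(w)\mid0\le t\le h\})$, with the mean width taken in $\mathbb R^d$. This function is $1$-Lipschitz. Fix $s\in(0,h]$ and let $E=\{w_t-w_0\mid s\le t\le h\}$. By (20), the vectors of $E$ have nonnegative inner products. If $w_s\ne w_0$, each of them also has component at least $\|w_s-w_0\|/2$ along $w_s-w_0$. Lemma A.1(b) gives
$$
V_2(w_0)\ge\omega(E)+\frac{\|w_s-w_0\|}{2c_d},
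$$
which is trivially true if $w_s=w_0$. Every point $w_t$ with $h\le t\le h+s$ lies within $\int_h^{h+s}v_\sigma\,d\sigma$ of $w_h$, so
$$
V_2(w_s)\le\omega(E)+\int_h^{h+s}v_\sigma\,d\sigma .
$$
Together with (23), these inequalities show that $V=2c_d(V_1+V_2)$ satisfies (9) for times up to $h$. The triangle inequality extends (9) to all times. Adding the Lipschitz constants of $V_1$ and $V_2$ gives the stated $\Gamma$. ∎

**Remark V.7** *(On the constants):* The linear dependence on $L/\mu$ is optimal. For $F=\frac\mu2x^2+Lx\lambda$ on $\mathbb R^2$ with $L\ge\mu$, we have $v(w)\ge(L-\mu)\|w\|$ and $\|w_t\|\ge e^{-\mu t}\|w_0\|$. Hence $\Gamma\ge L/\mu-1$.

Some dependence on $m$ is also necessary. Take $F=\frac12\|x\|^2+\sum_{i=1}^m\eta^ix_i\lambda_i$, starting from $x=0$ and $\lambda=(1,\dots,1)$. As $\eta\to0$, the $i$th multiplier at time $t/\eta^{2i}$ tends to $e^{-t}$. The multipliers thus move one after another, and the length is at least $m-o(1)$, whereas $\|w_0\|_{\mathcal S}=\sqrt m$. We do not determine the optimal dependence on the dimensions. •

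### C. Local strong convexity is enough

**Theorem V.8** *(Local curvature implies robustness on bounded sets):* Let $F$ be twice continuously differentiable, with $\nabla_{xx}F\succ0$ at every saddle point. Then properties (i)–(iv) of Theorem IV.2 hold for every $R<\infty$. In particular, every trajectory has finite length.

*Proof:* The function $F(\cdot,\lambda_*)$ has the unique minimizer $x_*$ on $\mathcal X$. Hence $\mathcal S\cap\mathcal B_R=\{x_*\}\times\Lambda$ for a compact convex set $\Lambda$.

We first check convergence, following [1, Theorem IV.2]. By (1) and (6),
$$
\frac d{dt}\frac12\|w_t-w_*\|^2\le F(x_*,\lambda_t)-F(x_t,\lambda_*)\le0 .
$$
An omega-limit set is invariant, and $\|w-w_*\|$ is constant on it. Its points therefore satisfy $F(x_*,\lambda)=F(w_*)=F(x,\lambda_*)$. So $x=x_*$ and $F$ is constant on this set, and (16) gives $\dot\lambda=0$ there. Thus $\|w_t\|_{\mathcal S}$ decreases to zero. By Dini's theorem, the convergence is uniform over $w_0\in\mathcal B_R$.

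Choose $\delta,\mu>0$ such that $\nabla_{xx}F\succeq\mu I$ on
$$
\{x\in\mathcal X\mid\|x-x_*\|\le\delta\}\times\{\lambda\in\mathcal Y\mid\|\lambda\|_\Lambda\le\delta\}.
$$
Then there is $T_0$ such that (H) holds for all trajectories starting in $\varphi_{T_0}(\mathcal B_R)$. Let $L\ge\mu$ be a Lipschitz constant of $\nabla F$ on $\mathcal B_R$, and take $G=F$. Define $h,r,V_1,V_2$ as in the proof of Theorem V.6(a). Then (22) holds on $\mathcal B_R$, and (23) holds for initial points in $\varphi_{T_0}(\mathcal B_R)$.

With $\tau=T_0+h$, define the Lipschitz function
$$
\tilde V_1(w)=\sqrt2\Big(V_1(\varphi_{T_0}(w))+\int_0^\tau r(\varphi_s(w))\,ds\Big).
$$
For $w_0\in\mathcal B_R$, (21)–(23) give
$$
\tilde V_1(w_0)-\tilde V_1(w_t)\ge\sqrt2\int_0^t\big(v_{s+\tau}+r(w_s)-r(w_{s+\tau})\big)\,ds\ge\int_0^tv_{s+h}\,ds .
$$
So $\tilde V_1$ satisfies (23) on all of $\mathcal B_R$. Step 2 of the previous proof does not use strong convexity. It shows that $2c_d(\tilde V_1+V_2)$ is an arc-length Lyapunov function. ∎

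**Corollary V.9** *(The exact requirement on the cost):* Let $f$ be convex and twice continuously differentiable, and let $x_*\in\mathbb R^n$. The following are equivalent.

(a) $\nabla^2f(x_*)\succ0$.

(b) For all $A$, $b$, and convex twice continuously differentiable $g$ such that (7) has a saddle point with primal part $x_*$, properties (i)–(iv) hold for every $R<\infty$.

*Proof:* Under (a), $x_*$ is the primal part of every saddle point, and $\nabla_{xx}F\succeq\nabla^2f(x_*)$ at each of them. Theorem V.8 gives (b).

Conversely, suppose $\nabla^2f(x_*)\xi=0$ with $\|\xi\|=1$. Take $F=f(x)+z^\top(x-x_*)$, which has the saddle point $w_*=(x_*,-\nabla f(x_*))$. The linearization at $w_*$ has the solution $(\xi\cos t,\xi\sin t)$. Since the flow is differentiable, the trajectory from $w_0=w_*+\eta(\xi,0)$ satisfies $\|w_\pi-w_0\|=2\eta+o(\eta)$ and $\|w_{2\pi}-w_0\|=o(\eta)$ as $\eta\downarrow0$. So (i) fails. ∎

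**Remark V.10** *(Comparison with the convergence theorem):* In [1, Theorem IV.2], positive definiteness at *one* saddle point suffices for convergence. It does not suffice for robustness. The function $F=yx^2+zx$, with $y\ge0$, has the saddle points $(0,y,0)$, and $\nabla_{xx}F=2y$. Its linearization at the origin is a rotation in $(x,z)$, so (i) fails near the origin by the preceding argument. •

## VI. Persistent disturbances and asynchronous implementation

### A. Persistent disturbances

For affine constraints the coupling is bilinear, so Theorem V.6(a) applies with $R=\infty$. The set $\mathcal Y$ is arbitrary, which allows equality, inequality, and semidefinite constraints.

**Corollary VI.1** *(Global gain for affine constraints):* Let $F=f(x)+\lambda^\top(Ax-b)$ have a saddle point on $\mathcal X\times\mathcal Y$, with $f$ continuously differentiable and $\mu$-strongly convex, $\mu>0$. Let $\Gamma$ be the constant of Theorem V.6(a) for $L=\max\{\mu,\|A\|\}$. Then every perturbed trajectory satisfies (13) for all $t$. In particular,
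$$
\limsup_{t\to\infty}\frac1t\int_0^tv(w(s))\,ds\le\Gamma\,\limsup_{t\to\infty}\frac1t\int_0^t\|u\| .
$$

*Proof:* Take $f_1=f$, $f_2=0$, and $G=\lambda^\top(Ax-b)$, and apply Theorems V.6(a) and IV.2. ∎

The gain involves neither an upper bound on the Hessian of $f$ nor the small singular values of $A$.

**Remark VI.2** *(Connection with ISS):* Let $V$ be an arc-length Lyapunov function on $\mathcal D$. If $\|w\|_{\mathcal S}\le\gamma(v(w))$ for some $\gamma\in\mathcal K_\infty$, then (10) and (14) make $V$ a Lipschitz ISS Lyapunov function. Such a bound is necessary for ISS of (3), because each point $w$ is at rest under the constant disturbance $-X_{\rm p}(w)$. Thus $V$ certifies ISS whenever ISS holds, and it still gives (13) when ISS fails. •

### B. Asynchronous implementation

Consider the orthant case. In this subsection, subscripts denote coordinates. Let $\Pi_i(w_i,q)=\max\{q,0\}$ if coordinate $i$ is sign-constrained and $w_i=0$, and let $\Pi_i(w_i,q)=q$ otherwise. An *execution with delay $\tau$ and precision $\delta$* is a perturbed trajectory such that, for almost every $t$,
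$$
\dot w_i(t)=(1+\delta_i(t))\,\Pi_i\big(w_i(t),X_i(\hat w^i(t))\big),\qquad \hat w^i_j(t)=w_j(t_{ij}(t)),
$$
where $|\delta_i(t)|\le\delta$ and $\max\{0,t-\tau\}\le t_{ij}(t)\le t$. Here $\hat w^i$ is the outdated copy of the state held by agent $i$, and $\delta_i$ models rounding or clock errors. The times $t_{ij}$ may be generated by any triggering rule.

**Theorem VI.3** *(Convergence of asynchronous executions):* In the orthant case, suppose there is an arc-length Lyapunov function on $\mathcal B_R$ with constant $\Gamma$, as provided by Theorem V.6 or V.8. Let $\nabla F$ be $M$-Lipschitz on $\{w\in\mathcal D\mid\|w-w_*\|_\infty\le R\}$, and assume
$$
2\delta+\sqrt d\,M\tau\le\frac1{2\Gamma+2}.
$$
Then every execution with $\|w(0)-w_*\|<R/2$ has length at most $2\Gamma\|w(0)\|_{\mathcal S}$ and converges to a saddle point.

*Proof:* Consider times up to which the execution has stayed in $\mathcal B_R$. At such times each $\hat w^i(t)$ lies in the set on which $\nabla F$ is $M$-Lipschitz. By Minkowski's inequality,
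$$
\|\hat w^i(t)-w(t)\|\le\int_{\max\{0,t-\tau\}}^t\|\dot w\|.
$$
Since $\delta\le1/2$ and $\Pi_i(w_i,\cdot)$ is $1$-Lipschitz, we have $|u_i|\le2\delta|\dot w_i|+M\|\hat w^i-w\|$. Integrating gives
$$
\int_0^t\|u\|\le(2\delta+\sqrt d\,M\tau)\int_0^t\|\dot w\| .
$$
Hence (15) holds at these times. By (4), it follows that $\|w(t)-w_*\|\le2\|w(0)-w_*\|<R$. The execution therefore never leaves $\mathcal B_R$, and the conclusions follow from (15) and Theorem IV.2(iv). ∎

Taking $\delta=0$ and $\hat w^i(t)=w(t_k)$ on $[t_k,t_{k+1})$ gives the projected Euler scheme with arbitrary, possibly state-dependent, steps that are at most $\tau$ and have infinite sum. Unlike the self-triggered result in [1], this allows nonlinear inequality constraints and nonunique multipliers. The admissible delay is conservative, because our bounds on $\Gamma$ are exponential in $m$.

## VII. Conclusions

We have shown that finite-dimensional continuous monotone dynamics with an equilibrium tolerate small relative errors exactly when their trajectories are uniformly far from being closed. In that case the mean width of the forward orbit is a Lipschitz Lyapunov function that dominates arc length, up to a constant factor. For saddle-point dynamics, strong convexity in one variable gives finite length. With a Lipschitz coupling gradient, it also gives an $L^1$ gain that does not deteriorate as the constraints become degenerate. For twice continuously differentiable functions, primal curvature at every saddle point is enough for a finite gain on bounded sets. We have not determined the optimal dependence of the gain on the dimensions, or whether the margin for relative errors can be much larger than the reciprocal of the gain.

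## Appendix

**Lemma A.1** *(Adding a point increases the mean width):* Let $E\subset\mathbb R^k$ be nonempty and bounded. Suppose that $\|e\|\le1$ and $\langle e,p\rangle\ge\delta\ge0$ for all $p\in E$. Let $B$ be the unit ball, and define
$$
E^*=\{\theta\in B\mid\langle\theta,p\rangle\ge0\text{ for all }p\in E\},\qquad\gamma=\frac{\operatorname{vol}E^*}{\operatorname{vol}B}.
$$

(a) We have $\omega(E\cup\{0\})-\omega(E)\ge\gamma\delta/(3(k+1))$.

(b) If $\langle p,p'\rangle\ge0$ for all $p,p'\in E$, then $\gamma\ge4^{-k}$, and hence $\omega(E\cup\{0\})-\omega(E)\ge\delta/c_k$.

*Proof:* (a) The difference equals $\mathbb E\max\{0,-\sup_{p\in E}\langle\theta,p\rangle\}$. On the set $-(e+kE^*)/(k+1)\subset B$, the integrand is at least $\delta/(k+1)$. This set has relative volume $(k/(k+1))^k\gamma\ge\gamma/3$.

(b) Let $C$ be the closed convex cone generated by $E$, and let $C^*$ be its dual cone. Then $C\subset C^*$ and $E^*=C^*\cap B$. By Moreau's decomposition, each $\theta\in B$ equals $\theta_1-\theta_2$ for orthogonal vectors $\theta_1\in C$ and $\theta_2\in C^*$. Both lie in $E^*$, so $B\subset E^*-E^*$. In particular, $E^*$ is a convex body. The Rogers–Shephard inequality [20] states that $\operatorname{vol}(P-P)\le\binom{2k}{k}\operatorname{vol}P$ for every convex body $P\subset\mathbb R^k$. Hence $\gamma\ge\binom{2k}{k}^{-1}\ge4^{-k}$. ∎

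This lemma is a version of the geometric step in [11], [12]. We recall that bounds of order $4^k$ have been announced for self-contracted curves, and we claim no novelty for that constant.

**Lemma A.2** *(Length over a finite horizon is Lipschitz):* In the orthant case, let $\nabla F$ be $L$-Lipschitz on $\mathcal B_R$. Then $w\mapsto\int_0^Tv(\varphi_t(w))\,dt$ is Lipschitz on $\mathcal B_R$ with constant $(1+\sqrt p)(1+LT)$.

*Proof:* Write $\dot w=X(w)+\nu$. Here $\nu_i\ge0$, and $\nu_i=0$ unless coordinate $i$ is sign-constrained and $w_i=0$. For two trajectories $w,w'$ and a sign-constrained coordinate $i$, almost everywhere,
$$
\frac d{dt}|w_i-w_i'|+|\nu_i-\nu_i'|\le|X_i(w)-X_i(w')|.
$$
Indeed, where $w_i>w_i'$ we have $\nu_i=0$, and the opposite case is symmetric. Where $w_i=w_i'$, the two derivatives agree almost everywhere.

Let $\Delta$ be the initial distance between the trajectories, so that $\|X(w)-X(w')\|\le L\Delta$ at all times. Summing over the $p$ constrained coordinates and integrating gives $\int_0^T\|\nu-\nu'\|\le\sqrt p\,(1+LT)\Delta$. Therefore $\int_0^T\|\dot w-\dot w'\|\le(1+\sqrt p)(1+LT)\Delta$, which bounds the difference of the two lengths. ∎

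## References

[1] A. Cherukuri, E. Mallada, S. Low, and J. Cortés, "The role of convexity in saddle-point dynamics: Lyapunov function and robustness," *IEEE Trans. Autom. Control*, vol. 63, 2018. arXiv:1608.08586.

[2] K. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[3] D. Feijer and F. Paganini, "Stability of primal-dual gradient dynamics and applications to network optimization," *Automatica*, vol. 46, 2010.

[4] R. Goebel, "Stability and robustness for saddle-point dynamics through monotone mappings," *Systems Control Lett.*, vol. 108, 2017.

[5] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," arXiv:1803.01825.

[6] Y. Tang, G. Qu, and N. Li, "Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization," arXiv:1903.09580.

[7] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," arXiv:2408.15969.

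[8] P. You, Y. Liu, and E. Mallada, "A function-centric analysis of saddle flow dynamics: stability and algorithm design," arXiv:2409.05290.

[9] S.-A. Yin, "Input-to-state stability framework for fully distributed primal-dual dynamics for quadratic GNEPs without multiplier consensus," arXiv:2609.06983.

[10] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity," *Trans. Amer. Math. Soc.*, vol. 362, 2010.

[11] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, 1991.

[12] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *J. Geom. Anal.*, vol. 25, 2015.

[13] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *J. Mach. Learn. Res.*, vol. 22, 2021.

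[14] S. P. Bhat and D. S. Bernstein, "Arc-length-based Lyapunov tests for convergence and stability with applications to systems having a continuum of equilibria," *Math. Control Signals Systems*, vol. 22, 2010.

[15] R. Goebel, "Set-valued Lyapunov functions for difference inclusions," *Automatica*, vol. 47, 2011.

[16] A. Fathi and P. Pageault, "Aubry–Mather theory for homeomorphisms," *Ergodic Theory Dynam. Systems*, vol. 35, 2015.

[17] R. K. Brayton and J. K. Moser, "A theory of nonlinear networks I," *Quart. Appl. Math.*, vol. 22, 1964.

[18] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Trans. Amer. Math. Soc.*, vol. 149, 1970.

[19] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[20] C. A. Rogers and G. C. Shephard, "The difference body of a convex body," *Arch. Math.*, vol. 8, 1957.
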